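# The Square-Root Speedup of Accelerated Coordinate Descent Is Nearly Optimal over Any Polynomial Family of Mini-Batches

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a lower bound for mini-batch coordinate methods on $\mu$-strongly convex functions with $n$ blocks, each having a 1-Lipschitz partial gradient. The DisAPCG method of Ren and Zhu uses $\kappa$ blocks per round and needs $O\big(\frac{n}{\sqrt{\kappa\mu}}\log\frac1\epsilon\big)$ rounds. They ask whether $\sqrt\kappa$ can be improved to $\kappa$. We show that if the batches come from a family of $M\ge2$ sets fixed before the objective, then every method needs
$$\Omega\Big(\frac{n}{\sqrt{\kappa\mu\log M}}\log\frac1\epsilon\Big)$$
rounds. The method may be randomized, choose batches greedily and take many local steps. The bound requires $\kappa\le n/2$, $\mu\le c\min\{1,\kappa/\log M\}$ for an absolute constant $c$, and blocks of high dimension. For $n\le M\le n^\kappa$, a suitable family attains it within $O(\sqrt{\log n})$ using local steps. In the same regime, we obtain a sampling with exactly the pairwise inclusion probabilities of DisAPCG under which no method improves the DisAPCG rate by more than $O(\sqrt{\log n})$. A linear speedup with exponentially many batches is not excluded.

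## 1 Introduction

We study the composite problem
$$\min_{x\in\mathbb R^N}F(x):=f(x)+\sum_{i=1}^n\Psi_i(x_i),\tag{1}$$
where $x_1,\dots,x_n$ are the blocks of $x$, the function $f$ is smooth and strongly convex, and each $\Psi_i$ is proper, closed and convex. In the setting of Ren and Zhu [2017], each of $K$ nodes holds $n/K$ blocks and updates $\tau$ of them per round. The batch size is $\kappa=K\tau$.

DisAPCG takes a factor $\sqrt\kappa$ fewer rounds than the serial method of Lin *et al.* [2014]. Ren and Zhu leave open whether a factor $\kappa$ is possible. They also remark that their guarantee survives whenever all blocks are sampled with equal probability. This raises a question: what must a sampling provide, beyond equal probabilities, before *any* method can do better?

### 1.1 Related Work and Motivation

Faster mini-batch rates are usually derived from an expected separable overapproximation (ESO) [Richtárik and Takáč, 2016; Fercoq and Richtárik, 2015]. When one fixed matrix bounds the curvature of $f$, the ESO depends on the sampling only through the probabilities $\mathbb P(i,j\in\hat S)$ [Qu and Richtárik, 2016]. This suggests that pairwise independence is all that a sampling needs.

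The closest lower bounds are the following.

- Hannah *et al.* [2018], building on Lan and Zhou [2018], show that span methods with i.i.d. indices need $\Omega(n\mu^{-1/2}\log\frac1\epsilon)$ partial gradients. This allows a speedup of $\kappa$.
- Chen *et al.* [2017] prove Nesterov-type bounds for restricted classes of methods on feature-partitioned data.
- Hanzely and Richtárik [2019] show that their ESO-based guarantee improves at most linearly in the batch size.
- Cheung *et al.* [2018] limit the parallelism of one asynchronous method.

To our knowledge, no earlier lower bound relates the attainable speedup to the number of available batches. We show that, under the conditions in the abstract, the speedup is $O(\sqrt{\kappa\log M})$. This is a limit on the information available to a method, so no choice of step sizes, momentum or local solver avoids it. It applies to pairwise independent samplings of small support. Quadratic instances cannot prove it, as Section 4 shows.

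Several ingredients are borrowed. Chains built from a maximum of affine functions are due to Nemirovski and Yudin [1983], with smooth versions by Guzmán and Nemirovski [2015] and Drori and Taylor [2022]. Entropy smoothing follows Nesterov [2005]. Random directions are used as in Woodworth and Srebro [2016], and a norm term controls distant queries as in Garg *et al.* [2021]. The new ingredient is a chain in which each link is a soft minimum over the sets of blocks that the method might leave untouched.

### 1.2 Outline of The Paper

Section 2 gives the model, the hard instance and the lower bound. Section 3 gives nearly matching upper bounds. Section 4 applies both to samplings with limited independence, and Section 5 concludes. Proofs are in the appendix.

## 2 The Lower Bound

### 2.1 Notations, Assumptions and Settings

We rescale the blocks so that all block Lipschitz constants equal 1. The weighted norm of Ren and Zhu is then the Euclidean norm $\|\cdot\|$. We write $[n]=\{1,\dots,n\}$, and $h_{[B]}$ for $h$ with the blocks outside $B$ set to zero.

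**Assumption 1.** *For all $x,h$ and $i$, $\ \|\nabla_if(x+h_{[\{i\}]})-\nabla_if(x)\|\le\|h_i\|$.*

**Assumption 2.** *The function $f$ is $\mu$-strongly convex, with $\mu>0$.*

**Assumption 3.** *The gradient $\nabla f$ is $\sigma$-Lipschitz, with $1\le\sigma\le n$.*

Assumption 1 and convexity imply Assumption 3 with $\sigma=n$. That choice therefore gives the setting of Ren and Zhu. The lower bound uses $\Psi=0$.

Let $\mathcal B$ be a family of at most $M$ subsets of $[n]$, called *batches*, each of size at most $\kappa$. A **$\mathcal B$-method** works in rounds.

1. It selects $B\in\mathcal B$ by any rule, using its history and unlimited private randomness.
2. It makes adaptive queries $(y,i)$, with $y\in\mathbb R^N$ arbitrary and $i\in B$. Each query returns $f(y)$, $\nabla_if(y)$ and the norms of all $n$ partial gradients at $y$.

After $t$ rounds and at most $Q$ queries in total, it outputs an arbitrary point $\hat x$. The numbers $t$ and $Q$ are arbitrary, but do not depend on the block dimension. There is no span restriction. A method driven by a sampling with support in $\mathcal B$ is a special case.

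Throughout, put
$$H=1+\ln M,\qquad \Gamma=\min\{\sigma,\kappa/H\}.$$
In this section and Appendix A we assume
$$\kappa\le n/2,\qquad \mu\le\min\{1/2,\ \Gamma/1024\}.\tag{2}$$

### 2.2 The Hard Instance

Define the parameters
$$n_0=2\lfloor n/2\rfloor,\quad p=\lfloor n/(2\kappa)\rfloor,\quad P=\lceil t/p\rceil,$$
$$\Lambda=\Gamma/16,\quad \alpha=4\sqrt{\mu/\Lambda}\le\tfrac12,\quad q=1-\alpha,\quad J=P+\lceil1/\alpha\rceil,$$
$$\theta_j=q^j\ \ (j\in[J]),\quad a=8/\alpha,\quad \rho=a\|\theta\|,\quad \eta=\frac1{nJ},\quad \delta=\min\Big\{\frac{\alpha\eta}8,\frac{\theta_J}{10(\rho+1)}\Big\}.$$
The instance is built in four steps.

**Step 1: untouched sets.** Any $p$ batches cover at most $p\kappa\le n_0/2$ blocks. For each $p$-tuple of batches, fix a subset of $[n_0]$ of size $n_0/2$ that avoids all of them.

Draw a uniformly random $p$-tuple. Let $U$ be either its subset or the complement of that subset in $[n_0]$, each with probability $1/2$. Put
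$$w=2\cdot\mathbf 1_U/\sqrt{n_0},\qquad e=\mathbf 1/\sqrt{n_0}.$$
Then $\|w\|=\sqrt2$, $\langle w,e\rangle=1$ and $\mathbb Ew=e$.

**Step 2: links.** For $j\in[J]$ and $z\in\mathbb R^{n_0}$, let
$$\bar m_j(z)=-\frac{\theta_j}{pH}\ln\mathbb E\exp\Big(-\frac{pH}{\theta_j}\langle w,z\rangle\Big),\qquad m_j(z)=\max_u\Big\{\bar m_j(u)-\frac{\|u-z\|^2}{2\theta_j}\Big\}.$$
Changing the entries of $z$ in only $p$ batches cannot raise $m_j$ from $m_j(0)$ to above $2\theta_j$.

**Step 3: the chain.** Set $\gamma_j=\Lambda\theta_j$, $b_j=\alpha\gamma_j/2$ and $c_\ell=4\Lambda\sum_{j=\ell}^J\theta_j^2$. For $u\in\mathbb R^J$ and $\ell\in[J+1]$, let
$$W_\ell(u)=c_\ell-\sum_{j<\ell}b_ju_j-\gamma_\ell u_\ell,$$
where $c_{J+1}=0$ and the last term is absent for $\ell=J+1$. Define
$$W=\max_\ell W_\ell,\qquad \Phi(s)=\min_u\{W(u)+\tfrac\Lambda2\|u-s\|^2\}.$$

**Step 4: embedding.** Each block consists of $J$ pieces, $x_i=(x_{i,1},\dots,x_{i,J})$ with $x_{i,j}\in\mathbb R^d$. Given unit vectors $v_{i,j}\in\mathbb R^d$ for $i\le n_0$, put
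$$z_j(x)=(\langle v_{i,j},x_{i,j}\rangle)_{i\le n_0},\qquad \chi(x)=\min_y\{(\|y\|-\rho)_++\tfrac12\|x-y\|^2\}.$$
With $s_j(x)=m_j(z_j(x))-\eta\chi(x)$, the instance is
$$f(x)=\Phi(s_1(x),\dots,s_J(x))+\tfrac\mu2\|x\|^2.\tag{3}$$

Smoothing over $M^p$ sets costs a factor $pH$. This leaves room for a chain of curvature $\Lambda$ up to order $n/(pH)\approx\kappa/H$. The next lemmas show that the instance is admissible and that each link holds for $p$ rounds.

**Lemma 1.** *The function (3) satisfies Assumptions 1–3. Its minimizer is $x^*_{i,j}=a\theta_jv_{i,j}/\sqrt{n_0}$ for $i\le n_0$, and zero on any remaining block. Moreover, $\|x^*\|=\rho$ and $f(0)-f^*\le2\mu\rho^2$.*

**Lemma 2.** *Let $\ell\in[J]$, and let $A$ be a union of at most $p$ batches. Suppose that $|\langle v_{i,j},y_{i,j}\rangle|\le\delta\|y_{i,j}\|$ whenever $j>\ell$, and whenever $j=\ell$ and $i\notin A$. Then $\partial_j\Phi(s(y))=0$ for every $j>\ell$.*

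### 2.3 Complexity Analysis

Our main result is the following.

**Theorem 1.** *Assume (2), and fix $\mathcal B$, $t$ and $Q$. For all sufficiently large $d$ and every $\mathcal B$-method with $t$ rounds and $Q$ queries, there is a function (3) on which, with probability at least $9/10$,*
$$f(\hat x)-f^*\ \ge\ \frac{\mu\|x^*\|^2}{32}\,E_t\ \ge\ \frac{f(0)-f^*}{64}\,E_t,\qquad E_t:=\exp\Big(-\frac{256\,\kappa t}{n}\sqrt{\frac\mu\Gamma}\Big).$$

Taking expectations gives a bound on the number of rounds.

**Corollary 1.** *Assume (2) and $\epsilon\le10^{-4}$. Suppose a $\mathcal B$-method guarantees $\mathbb Ef(\hat x)-f^*\le\epsilon(f(0)-f^*)$ under Assumptions 1–3 in every block dimension. Then*
$$t\ge\frac{n}{512\,\kappa}\sqrt{\frac\Gamma\mu}\,\ln\frac1\epsilon.$$
*For $\sigma=n$, the right side equals $\dfrac{n}{512\sqrt{\kappa\mu H}}\ln\dfrac1\epsilon$.*

Thus, in the setting of Ren and Zhu, a speedup of order $\kappa$ requires $M=e^{\Omega(\kappa)}$.

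The sublinear rate is limited as well. Substituting $\mu=\Gamma n^2/(1024\kappa^2t^2)$ in Theorem 1 gives $E_t=e^{-8}$ and the following bound.

**Corollary 2.** *Let $\kappa\le n/2$, $\sigma=n$ and $t\ge\frac n\kappa\max\{1,\sqrt{\kappa/H}\}$. For every $\mathcal B$-method there is a convex $f$ satisfying Assumption 1, with high-dimensional blocks, such that*
$$\mathbb Ef(\hat x)-f^*=\Omega\Big(\frac{n^2\|x^*\|^2}{\kappa Ht^2}\Big).$$

**Remark 1.** The instance depends on $\mathcal B$, but not on the realized sequence of batches. The theorem does not cover a small family drawn secretly after $f$ is fixed. The full sampling of Ren and Zhu has exponentially many batches, so the theorem does not exclude a linear speedup for it.

## 3 Matching Upper Bounds

The upper bounds apply to problem (1) with any $\Psi$, starting from $x^{(0)}\in\operatorname{dom}\Psi$. *Accuracy $\epsilon$* means $\mathbb EF(\hat x)-F^*\le\epsilon(F(x^{(0)})-F^*)$, where $\epsilon\le1/2$.

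The first uses the merging of blocks mentioned by Ren and Zhu.

**Proposition 1.** *For $1\le r\le\kappa\le n$, there is a family $\mathcal B$ of at most $n^r$ batches with the following property. Under Assumptions 1 and 2, a $\mathcal B$-method with $r$ successive query points per round reaches accuracy $\epsilon$ in $O\big(\frac n{\sqrt{\kappa r\mu}}\log\frac1\epsilon\big)$ rounds.*

Take $r=\lfloor\ln M/\ln n\rfloor$. For $\sigma=n$ and $n\le M\le n^\kappa$, Corollary 1 is then tight within $O(\sqrt{\log n})$ for the best family of size $M$.

This method uses sequential steps within a round and ignores node quotas. The next one needs neither concession.

Let $S_1,\dots,S_K$ be the blocks held by the nodes. Let $\hat S_0$ be the DisAPCG sampling, which independently takes a uniform $\tau$-subset of each $S_k$. Call a sampling $\hat S$ **$r$-faithful** if it always takes $\tau$ blocks from each node and
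$$\mathbb P(I\subseteq\hat S)=\mathbb P(I\subseteq\hat S_0)\qquad\text{whenever }|I|\le r.$$
In particular, $\hat S_0$ is $\kappa$-faithful.

**Theorem 2.** *Let Assumptions 1–3 hold, and draw the batches independently from an $r$-faithful sampling, where $1\le r\le\kappa$. Put*
$$\beta=\min\{\kappa,\ \sigma,\ 8\kappa/r+\sigma\kappa/n\}.$$
*The APPROX method of Fercoq and Richtárik [2015], with step parameter $\beta$ and restarts, reaches accuracy $\epsilon$ in $O\big(\frac n\kappa\sqrt{\beta/\mu}\,\log\frac1\epsilon\big)$ rounds. It uses one query point per round.*

## 4 Application to Limited Independence

### 4.1 Faithful Samplings

Faithful samplings can have small support, which brings them under Theorem 1.

**Corollary 3.** *Let $1\le r\le\kappa=K\tau\le n/2$ and $\Gamma_r=\min\{\sigma,\kappa/(1+r\ln n)\}$. Assume $\mu\le\min\{1/2,\Gamma_r/1024\}$ and $\epsilon\le10^{-4}$. There is an $r$-faithful sampling such that every method using its batches needs*
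$$\Omega\Big(\frac n\kappa\sqrt{\frac{\Gamma_r}\mu}\,\log\frac1\epsilon\Big)$$
*rounds under Assumptions 1–3, in the worst case over block dimensions. If $r\le2$ or $\sigma\le n/r$, this matches Theorem 2 within $O(\sqrt{\log n})$.*

For $r=2$ and $\sigma=n$, the sampling agrees with that of DisAPCG on all single blocks and all pairs. Even so, no method using it beats $\frac n{\sqrt{\kappa\mu}}\log\frac1\epsilon$ by more than $O(\sqrt{\log n})$. Hence an analysis that uses only Assumptions 1 and 2 and these inclusion probabilities cannot give the speedup that Ren and Zhu ask for.

### 4.2 An Explicit Example

Let $\kappa$ be prime, and take $K=\kappa$, $\tau=1$, $n=\kappa^2$ and $\sigma=\kappa$. Index the nodes, and the blocks within each node, by $\mathbb F_\kappa$. The *line sampling* draws $\xi_0,\xi_1\in\mathbb F_\kappa$ uniformly, and node $k$ takes block $\xi_0+k\xi_1$. It is 2-faithful and has $M=n$ batches.

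For quadratic $f$, the quantity $\mathbb Ef(x+h_{[\hat S]})$ depends only on single and pairwise inclusion probabilities. The value $\beta=9$, valid for $\hat S_0$, is therefore also valid for lines. Table 1 follows from Corollary 1 and Theorem 2.

| Sampling | Quadratic $f$ | General $f$ |
|---|---|---|
| Independent nodes | $O(n^{1/2})$ | $O(n^{1/2})$ |
| Lines | $O(n^{1/2})$ | $O(n^{3/4})$ and $\Omega(n^{3/4}/\sqrt{\log n})$ |

*Table 1: Worst-case rounds divided by $\mu^{-1/2}\log(1/\epsilon)$, under Assumptions 1–3 and condition (2).*

The two samplings have the same pairwise inclusion probabilities and are applied to the same function class. Their optimal round complexities differ by a factor of at least order $n^{1/4}/\sqrt{\log n}$.

## 5 Conclusions

With high-dimensional blocks and under condition (2), a fixed family of $M\ge2$ batches permits a speedup of at most order $\sqrt{\kappa\log M}$. The DisAPCG rate is therefore nearly optimal over every polynomial family, including the supports of some pairwise independent samplings. We have not closed the $\sqrt{\log n}$ gap or treated scalar blocks.

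## Appendix A: Proof of the Lower Bound

### A.1 Properties of the Ingredients

**Lemma 3.** *Each $m_j$ is concave and twice differentiable, and the following hold.*

*(a) $\|\nabla m_j\|\le\sqrt2$ and $|\partial_im_j|\le2/\sqrt{n_0}$.*

*(b) $-\nabla^2m_j\preceq I/\theta_j$ and $-\partial_i^2m_j\le pH/(n_0\theta_j)$.*

*(c) For real $\lambda$, $\ m_j(\lambda e)=\lambda+\theta_j/2$ and $\nabla m_j(\lambda e)=e$.*

*(d) $m_j(z)\ge-\sqrt2\|z\|$. If $A$ is a union of at most $p$ batches, then $m_j(z)\le2\theta_j+\sqrt2\|z_{[n_0]\setminus A}\|$.*

*Proof.* Tilt the law of $w$ by $\exp(-pH\langle w,u\rangle/\theta_j)$. Then $\nabla\bar m_j(u)$ is the tilted mean of $w$, and $C:=-\nabla^2\bar m_j(u)$ is $pH/\theta_j$ times its tilted covariance. Since $w_i\in\{0,2/\sqrt{n_0}\}$, we have $C_{ii}\le pH/(n_0\theta_j)$.

The function $-m_j$ is a Moreau envelope of the convex function $-\bar m_j$. The maximizer defining $m_j(z)$ satisfies $u=z+\theta_j\nabla\bar m_j(u)$. Therefore
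$$\nabla m_j(z)=\nabla\bar m_j(u),\qquad-\nabla^2m_j(z)=C(I+\theta_jC)^{-1}.$$
The last matrix is bounded above by both $C$ and $I/\theta_j$. This proves (a) and (b).

At multiples of $e$ the tilt is trivial, because $\langle w,e\rangle=1$. Hence $\bar m_j(\lambda e)=\lambda$ and $\nabla\bar m_j(\lambda e)=e$. The maximizer for $z=\lambda e$ is $(\lambda+\theta_j)e$, which proves (c).

Since $\bar m_j$ is $\sqrt2$-Lipschitz and vanishes at zero,
$$-\sqrt2\|z\|\le\bar m_j(z)\le m_j(z)\le\bar m_j(z)+\theta_j.$$
With probability at least $\frac12M^{-p}\ge e^{-pH}$, the set $U$ avoids $A$. On that event, $\langle w,z\rangle\le\sqrt2\|z_{[n_0]\setminus A}\|$. Keeping only this event in the expectation gives $\bar m_j(z)\le\theta_j+\sqrt2\|z_{[n_0]\setminus A}\|$. This proves (d). ∎

We also use standard facts about the other two Moreau envelopes.

The function $\chi$ is radial, convex, nonnegative and 1-Lipschitz, and has a 1-Lipschitz gradient. It vanishes for $\|x\|\le\rho$ and satisfies $\|x\|\le\rho+1+\chi(x)$.

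The function $\Phi$ is convex and has a $\Lambda$-Lipschitz gradient. Write $g=-\nabla\Phi(s)$. The minimizer in its definition is $u=s+g/\Lambda$. The vector $-g$ is a convex combination of the gradients of those $W_\ell$ that attain $W(u)$. In particular,
$$0\le g_j\le\gamma_j,\qquad s_j\le u_j\le s_j+\theta_j.\tag{4}$$

### A.2 Proof of Lemma 1

*Convexity.* Each $s_j$ is concave, and $\Phi$ is convex and coordinatewise nonincreasing. Thus $\varphi=\Phi\circ s$ is convex, and Assumption 2 holds.

*Smoothness.* For a function $\psi$, write $D_\psi=\psi(x+h)-\psi(x)-\langle\nabla\psi(x),h\rangle$. Smoothness of $\Phi$ gives
$$D_\varphi\le\sum_jg_j(-D_{s_j})+\tfrac\Lambda2\|s(x+h)-s(x)\|^2.$$
We have $\sum_j\|z_j(h)\|^2\le\|h\|^2$, $\ \eta\sum_j\gamma_j\le\Lambda/n$ and $\eta\sqrt J\le1/n$. Lemma 3(a,b) and (4) then give
$$D_\varphi\le\frac\Lambda2\Big[1+\frac1n+\Big(\sqrt2+\frac1n\Big)^2\Big]\|h\|^2\le\frac{6\Lambda}2\|h\|^2.$$
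If $h$ is supported on one block, the coordinate bounds in Lemma 3 give
$$D_\varphi\le\frac\Lambda2\Big[\frac{pH}{n_0}+\frac1n+\Big(\frac2{\sqrt{n_0}}+\frac1n\Big)^2\Big]\|h\|^2\le\frac\Lambda2\cdot\frac{pH+9}{n_0}\|h\|^2\le\frac{5\Lambda H}{2\kappa}\|h\|^2.$$
The last step uses $pH\ge1$ and $n_0\ge2p\kappa$.

For convex functions, these quadratic bounds imply the corresponding Lipschitz bounds on gradients. Since $6\Lambda+\mu\le\sigma$ and $5\Lambda H/\kappa+\mu\le1$, Assumptions 3 and 1 hold.

*The minimizer.* The stated point has $\|x^*\|=\rho$ and $z_j(x^*)=a\theta_je$. Thus $\chi(x^*)=0$, $\nabla\chi(x^*)=0$ and $s_j(x^*)=(a+\frac12)\theta_j$. Put
$$u^*=s(x^*)+b/\Lambda=a'\theta,\qquad a'=a+\tfrac12+\tfrac\alpha2\in[a,a+1].$$
For $\ell\le J$, we have $\sum_{j\ge\ell}b_j\le\gamma_\ell/2$ and $c_\ell\le4\Lambda\theta_\ell^2/\alpha=a\gamma_\ell\theta_\ell/2$. Since $u^*$ is positive and decreasing,
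$$W_\ell(u^*)-W_{J+1}(u^*)=c_\ell-\gamma_\ell u_\ell^*+\sum_{j\ge\ell}b_ju_j^*\le c_\ell-\tfrac12\gamma_\ell u^*_\ell\le0.$$
So $\Lambda(s(x^*)-u^*)=-b\in\partial W(u^*)$. This shows that $u^*$ is the minimizer defining $\Phi(s(x^*))$, and that $\nabla\Phi(s(x^*))=-b$.

The choice of $\alpha$ gives $\mu a\theta_j=b_j$. By Lemma 3(c),
$$\nabla_{i,j}f(x^*)=(\mu a\theta_j-b_j)\,v_{i,j}/\sqrt{n_0}=0.$$
The gradient on any remaining block is also zero.

*The initial gap.* Since $s(0)=\theta/2\ge0$, we have $f(0)\le W(s(0))\le c_1=\mu\rho^2$. Since $a\ge16$,
$$f^*\ge W(u^*)+\tfrac12\mu\rho^2=\big(\tfrac12-a'/a\big)\mu\rho^2\ge-\tfrac9{16}\mu\rho^2.$$
Hence $f(0)-f^*\le2\mu\rho^2$. ∎

### A.3 Proof of Lemma 2

Put $\xi=2\delta\|y\|$ and $\nu=\eta\chi(y)$. Let $u$ be the minimizer defining $\Phi(s(y))$. Lemma 3(d) and (4) give
$$u_\ell\le3\theta_\ell+\xi-\nu,\qquad u_j\ge-\xi-\nu\quad(j>\ell).$$
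The choice of $\delta$ ensures
$$2\xi\le4\delta(\rho+1)+4\delta\chi(y)<\theta_\ell+\alpha\nu/2.\tag{5}$$

Fix $k>\ell$, and omit the terms with $\gamma_k$ if $k=J+1$. Then
$$W_\ell(u)-W_k(u)=c_\ell-c_k-(1-\tfrac\alpha2)\gamma_\ell u_\ell+\sum_{\ell<j<k}b_ju_j+\gamma_ku_k.$$
Here $c_\ell-c_k\ge4\gamma_\ell\theta_\ell$. Since $b_j\le\gamma_j-q\gamma_j$, telescoping gives $\sum_{\ell<j<k}b_j+\gamma_k\le(1-\alpha)\gamma_\ell$. Therefore
$$\frac{W_\ell(u)-W_k(u)}{\gamma_\ell}\ge4\theta_\ell-(1-\tfrac\alpha2)(3\theta_\ell+\xi-\nu)-(1-\alpha)(\xi+\nu)\ge\theta_\ell-2\xi+\frac{\alpha\nu}2.$$
This is positive by (5). So only $W_1,\dots,W_\ell$ can attain $W(u)$, and none of them depends on a coordinate beyond $\ell$. ∎

### A.4 Proof of Theorem 1

Draw the $v_{i,j}$ independently and uniformly from the unit sphere. Fix the method's random seed. Differentiating (3) gives
$$\nabla_{i,j}f(y)=\lambda(y)\,y_{i,j}-g_j(y)\,\partial_im_j(z_j(y))\,v_{i,j},\tag{6}$$
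where $g(y)=-\nabla\Phi(s(y))$, and the second term is absent for $i>n_0$. The scalars in (6) are determined by $y$ and $z(y)=(z_j(y))_j$. So are $f(y)$ and all the partial gradient norms.

*An auxiliary run.* Divide the rounds into $P$ consecutive phases of at most $p$ rounds each. In phase $\ell$, regard the following vectors as *revealed*:

- every $v_{i,j}$ with $j<\ell$;
- each $v_{i,\ell}$, as soon as a batch containing $i$ is selected in that phase.

All other vectors are *hidden*. Run the method against an auxiliary oracle that deletes the second term of (6) for $j>\ell$ when it returns a partial gradient. Its other answers are exact. Every answer is then determined by $y$, $z(y)$ and the revealed vectors. Count $\hat x$ as one last submitted point.

*Hidden vectors stay nearly orthogonal to the queries.* Fix $(i,j)$ and condition on all vectors except $v=v_{i,j}$. While $v$ is hidden, the auxiliary run depends on it only through the numbers $\langle v,y_{i,j}\rangle$.

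Apply Gram–Schmidt to the pieces $y_{i,j}$ submitted during that time. Complete the result by a fixed rule to an orthonormal list $e_1,\dots,e_{Q+1}$. Each $e_k$ is determined by $\langle v,e_1\rangle,\dots,\langle v,e_{k-1}\rangle$. Given those numbers, the remaining component of $v$ is uniform on a sphere of radius at most 1 in dimension $d-k+1$. Consequently,
$$\mathbb E\sum_{k=1}^{Q+1}\langle v,e_k\rangle^2\le\frac{Q+1}{d-Q}.$$

Take $d\ge Q+10nJ(Q+1)/\delta^2$. By Markov's inequality and a union bound over $(i,j)$, with probability at least $9/10$,
$$|\langle v_{i,j},y_{i,j}\rangle|\le\delta\|y_{i,j}\|\quad\text{whenever $y$ is submitted while $v_{i,j}$ is hidden.}\tag{7}$$

*The auxiliary run is the true run.* On the event (7), apply Lemma 2 to a query in phase $\ell$, with $A$ the union of the batches selected so far in that phase. It shows that every deleted term is zero. By induction over the queries, the auxiliary and true runs coincide.

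*The final error.* All vectors $v_{i,j}$ with $j>P$ remain hidden. Let $\Pi$ be the orthogonal projection onto their span in $\mathbb R^N$. Since $q^{2(J-P)}\le1/2$, Lemma 1 gives $\|\Pi x^*\|\ge q^P\rho/\sqrt2$.

If $\|\hat x\|\le2\rho$, then (7) gives $\|\Pi\hat x\|\le2\delta\rho\le q^P\rho/5$. Otherwise $\|\hat x-x^*\|\ge\rho$. In both cases,
$$\|\hat x-x^*\|\ge q^P\rho/2.$$

Now $P\le1+4\kappa t/n$, $\ q\ge\max\{1/2,e^{-2\alpha}\}$ and $\alpha=16\sqrt{\mu/\Gamma}$. Thus $q^{2P}\ge E_t/4$. Strong convexity gives $f(\hat x)-f^*\ge\mu\rho^2E_t/32$, and Lemma 1 gives the second inequality of the theorem.

The probability bound holds for every seed. Averaging therefore yields one fixed choice of the $v_{i,j}$ for which it holds with probability at least $9/10$ over the seed. ∎

## Appendix B: Remaining Proofs

We use Theorem 3 of Fercoq and Richtárik [2015] in the following form. Let $f$ be convex and differentiable. Let the batches be independent copies of a sampling with $\mathbb P(i\in\hat S)=\kappa/n$ for all $i$. Suppose that, for all $x$ and $h$,
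$$\mathbb Ef(x+h_{[\hat S]})\le f(x)+\frac\kappa n\Big(\langle\nabla f(x),h\rangle+\frac\beta2\|h\|^2\Big).\tag{8}$$
Then the iterates of APPROX satisfy, for $k\ge1$,
$$\mathbb EF(x^{(k)})-F^*\le\frac{4n^2}{((k-1)\kappa+2n)^2}\Big[\big(1-\tfrac\kappa n\big)(F(x^{(0)})-F^*)+\tfrac\beta2\|x^{(0)}-x^*\|^2\Big].$$
Under Assumption 2 with $\beta\ge\mu$, the expected gap therefore halves within
$$\Big\lceil\frac{4n}\kappa\sqrt{\beta/\mu}\Big\rceil\tag{9}$$
iterations. Restarting $\lceil\log_2(1/\epsilon)\rceil$ times gives accuracy $\epsilon$.

Write $\|h\|_1=\sum_i\|h_i\|$. For $h\neq0$, express $h$ as a convex combination of single-block vectors, with weights $\|h_i\|/\|h\|_1$. Assumption 1 and convexity then give
$$f(x+h)\le f(x)+\langle\nabla f(x),h\rangle+\tfrac12\|h\|_1^2.\tag{10}$$

### B.1 Proof of Proposition 1

Let $\kappa'=\lfloor\kappa/r\rfloor$. Merge the blocks into $G=\lceil n/\kappa'\rceil\le n$ groups of at most $\kappa'$ blocks. By (10), each group has Lipschitz constant at most $\kappa'$.

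Apply (9) with $G$ blocks, batch size 1 and $\beta=\kappa'$. Serial APPROX with restarts reaches accuracy $\epsilon$ in $O\big(\frac n{\sqrt{\kappa'\mu}}\log\frac1\epsilon\big)$ steps.

Its group indices do not depend on the iterates. We may therefore draw $r$ of them at the start of a round and use their union as the batch. There are at most $G^r\le n^r$ such unions. Dividing the step count by $r$ and using $\kappa'\ge\kappa/(2r)$ proves the claim. ∎

### B.2 Proof of Theorem 2

By (9), it suffices to verify (8). The value $\beta=\kappa$ follows from (10), and $\beta=\sigma$ follows from Assumption 3.

For the third value we use two standard tools. First, applying (10) successively to independent mean-zero vectors $\zeta_j$ gives
$$\mathbb Ef\Big(x+\sum_j\zeta_j\Big)\le f(x)+\frac12\sum_j\mathbb E\|\zeta_j\|_1^2.\tag{11}$$
Second, the expectation of a convex function of a sample sum does not decrease when sampling without replacement is replaced by sampling with replacement. This is Theorem 4 of Hoeffding [1963], which also holds for vectors [Gross and Nesme, 2010].

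Let $R$ be a uniform $r$-subset of $\hat S$. Since $h_{[\hat S]}=\mathbb E[\frac\kappa rh_{[R]}\mid\hat S]$, Jensen's inequality gives
$$\mathbb Ef(x+h_{[\hat S]})\le\mathbb Ef\big(x+\tfrac\kappa rh_{[R]}\big).$$
For $|I|=r$, we have $\mathbb P(R=I)=\mathbb P(I\subseteq\hat S)/\binom\kappa r$. So the right side is unchanged if we take $\hat S=\hat S_0$.

Put
$$r_k=|R\cap S_k|,\qquad\bar h^k=\tfrac Knh_{[S_k]},\qquad\omega_k=\tfrac Kn\|h_{[S_k]}\|^2.$$
Then $\|\bar h^k\|_1^2\le\omega_k$. For $i$ uniform in $S_k$, it follows that $\mathbb E\|h_{[\{i\}]}-\bar h^k\|_1^2\le4\omega_k$.

Given the counts $(r_k)$, the sets $R\cap S_k$ are independent uniform subsets. Apply Hoeffding's comparison at each node, then (11), and use $\mathbb Er_k=r/K$. This gives
$$\mathbb Ef\big(x+\tfrac\kappa rh_{[R]}\big)\le\mathbb Ef\Big(x+\frac\kappa r\sum_kr_k\bar h^k\Big)+\frac{2\kappa^2}{rn}\|h\|^2.$$

The sum $\sum_kr_k\bar h^k$ consists of $r$ draws without replacement from a population containing $\tau$ copies of each $\bar h^k$. A uniform member of this population has mean $h/n$. Its expected squared $\|\cdot\|_1$-distance from the mean is at most $4\|h\|^2/n$. Applying the two tools again yields
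$$\mathbb Ef(x+h_{[\hat S]})\le f\big(x+\tfrac\kappa nh\big)+\frac{4\kappa^2}{rn}\|h\|^2.$$
Assumption 3 now gives (8) with $\beta=8\kappa/r+\sigma\kappa/n$. ∎

### B.3 Proof of Corollary 3

We use the Carathéodory argument for small sample spaces, as in Koller and Megiddo [1994]. Associate with each batch $B$ in the support of $\hat S_0$ the vector $(\mathbf 1[I\subseteq B])_{|I|=r}$. These vectors lie in a hyperplane of $\mathbb R^{\binom nr}$. Their mean under $\hat S_0$ is thus a convex combination of at most $\binom nr\le n^r$ of them.

This combination defines a sampling $\hat S$ that agrees with $\hat S_0$ on all $r$-sets. It agrees on smaller sets too, because
$$(\kappa-|I|)\,\mathbb P(I\subseteq\hat S)=\sum_{i\notin I}\mathbb P(I\cup\{i\}\subseteq\hat S).$$
Corollary 1 with $M=n^r$ gives the lower bound.

If $r\le2$, then $\beta\le\min\{\sigma,\kappa\}$. If $\sigma\le n/r$, then $\beta\le\min\{\sigma,9\kappa/r\}$. In either case $\beta/\Gamma_r=O(\log n)$. ∎
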